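# When a Negative Answer Locks Search: Tight Query Bounds for Connected One-Sided Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A negative answer clears a pool, but it can also remove the vertices that hold later pools together. We study one-sided search on a graph in which queries must be connected, negative pools are deleted, and each target must be localized by a singleton query. For fixed $t$ and $K$, we determine the worst-case cost of finding up to $K$ targets in a $t$-connected graph on $n$ vertices. When $K<t$, the cost is

$$(1+o(1))\left(\frac{(t+K)!}{K!}\right)^{1/(t+K)}n^{K/(t+K)}.$$

It is $\Theta(\sqrt n)$ when $K=t$ and exactly $n$ when $K>t$. A complete bipartite graph gives the lower bound in every regime. Deletion causes the polynomial cost for $K\le t$: if cleared vertices stayed usable, $O(\log n)$ queries would suffice. Maximum information gain and exact split–localize control can need $\Omega(n)$ queries at every fixed connectivity. The upper bounds rest on a structural lemma that enlarges disjoint pools into pools that overlap little and are each safe to delete.

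## 1 Introduction

A negative answer is the most conclusive outcome of a pooled query. When pools must be connected and cleared vertices leave the system, it can also be the most damaging one.

Anonymous (2027) study one-sided search in which answers update an active set. Negative pools leave this set, and a target leaves it when its singleton is queried. They prove a constant-factor guarantee for their controller, Exact-SL, and observe that it covers connected queries if the active graph is connected in each state that the search reaches. This proviso depends on the policy, because the policy's own queries delete vertices. We ask what can be guaranteed from the input alone. *If the initial graph is $t$-connected, how many queries does the search need?*

A small construction shows what can go wrong. Join each of $t$ *hubs* to each of $n-t$ *tails*. Every pool with two tails contains a hub, so after at most $t$ negative batches only singletons remain. Balanced queries reach this state with constant probability while linearly many tails are still candidates. A good policy instead asks questions that are almost certain to be answered positively, so that each of its few negative batches clears nearly everything.

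We show that this graph is asymptotically the hardest $t$-connected graph when there are fewer than $t$ targets. The difficulty is that a general graph has no distinguished hubs. Its vertices serve as both candidates and connectors, bottlenecks occur at many scales, and one large negative pool can destroy all of its connectivity. A connector may also be a target, and testing it alone deletes it whatever the answer.

**Contributions.** First, we determine the order of the minimax cost for all fixed $t$ and $K$, and its leading constant except when $K=t\ge2$. Second, we prove a safe-pool lemma, which lets a policy shrink any region geometrically while keeping small vertex cuts from separating many pieces. Third, we construct covering designs with decreasing set sizes that attain the counting lower bound. We also show that no fixed initial connectivity can replace the proviso in the Exact-SL guarantee.

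**Relation to prior work.** Graph-constrained group testing uses a graph that stays fixed during the search (Cheraghchi et al., 2012; Karbasi & Zadimoghaddam, 2012; Spang & Wootters, 2019; Sihag et al., 2022). Its guarantees allow cleared connectors to be reused. We know of no earlier bounds in terms of initial connectivity when they are deleted.

With one target, the hub graph is a form of the egg-dropping puzzle (Boardman, 2004). De Bonis (2016) and Damaschke (2016) limit the number of *positive* answers with unrestricted pools. Our lower bound uses the same transcript count as De Bonis, and decreasing pool sizes appear in both the puzzle and Damaschke's strategy. Scarce negative answers call for different pools, since a negative pool must avoid all targets at once.

Lemma 5 is a weak form of the balanced crown decomposition of Casel et al. (2021), for which we give a short proof. Lemma 4 borrows two ideas: cuts with many components are hard to cross (Jordán, 1999), and a few representatives per pair of cut vertices preserve connectivity, as in standard kernelization arguments. Our covering designs are built from Rödl's theorem (1985).

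## 2 Problem Formulation and Minimax Cost

Let $G=(V,E)$ have $n$ vertices, and let the unknown target set $A\subseteq V$ satisfy $|A|\le K$. A vertex set is *connected* if it is nonempty and induces a connected subgraph. The active set $C$ starts as $V$. A query is a connected set $Q\subseteq C$, and it is positive if $Q\cap A\ne\varnothing$. We use the three updates of Anonymous (2027):

- A negative query deletes $Q$ from $C$.
- A positive singleton localizes its vertex and deletes it from $C$.
- Any other positive query leaves $C$ unchanged.

The search ends when $C=\varnothing$ or when $K$ targets have been localized. Let $T_K(G)$ be the least worst-case number of queries of a deterministic policy. Let $M_{t,K}(n)$ be the maximum of $T_K(G)$ over $t$-connected graphs on $n$ vertices, and put

$$q=q_{t,K}(n)=\left(\frac{(t+K)!}{K!}\,n^K\right)^{1/(t+K)}. \tag{1}$$

Implicit constants may depend on $t$, $K$ and other fixed parameters, but never on $G$.

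**Theorem 1 (Minimax cost of connected search).** *Fix $t,K\ge1$. As $n\to\infty$,*

$$M_{t,K}(n)=\begin{cases}(1+o(1))\,q, & K<t,\\ \Theta(\sqrt n), & K=t,\\ n, & K>t.\end{cases}$$

*For one target and every $t\ge1$, $M_{t,1}(n)=((t+1)!\,n)^{1/(t+1)}+O(\log^2 n)$.*

Proposition 2 gives the lower bounds. Theorems 7 and 9 give the upper bounds for $K\le t$, and singleton queries give $T_K(G)\le n$ in all cases.

## 3 A Negative Answer Can Lock Logarithmic Search

For $n\ge2t$, let $\Gamma_{t,n}$ be the complete bipartite graph with $t$ hubs and $n-t$ tails. It is $t$-connected.

**Proposition 2 (Hub-graph lower bounds).** *We have $T_K(\Gamma_{t,n})\ge q-O(1)$. If $K>t$, then $T_K(\Gamma_{t,n})=n$.*

**Proposition 3 (Deletion defeats balanced splitting).**

1. *If negative pools stayed usable, $K(\lceil\log_2n\rceil+2)$ queries would suffice on every $t$-connected graph with $K\le t$.*
2. *With deletion, let $K=1$ and let the target be a uniform tail of $\Gamma_{t,n}$. Maximum information gain and Exact-SL both use $\Omega(n)$ expected queries.*

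*Proof sketch.* When all targets are tails, a transcript is determined by the positions of at most $t$ negative queries containing a hub and $K$ localizations. Counting these positions gives $q$. A balanced policy loses every hub with constant probability, after shrinking the candidate set by only a constant factor. Appendix A proves both propositions in full.

## 4 Splitting Without Losing Access

Deleting a large pool need not preserve $t$-connectivity. We preserve a weaker property: no set of fewer than $t$ vertices cuts off many pieces.

A *frame* is a pair $(Y,H)$ of disjoint vertex sets with $Y\subseteq C$. Vertices of $H$ are *hubs*, and they stay in $H$ after they become inactive. The components of $G[Y]$ are *blocks*. With $F=G[Y\cup H]$, define the *fragility*

$$\operatorname{fr}(Y,H)=\max_{S\subseteq V(F),\ |S|<t}\#\{\text{components of }F-S\text{ that contain no hub}\}. \tag{2}$$

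Our policies start from $(V,\varnothing)$, which has fragility one when $G$ is $t$-connected.

Two operations cannot increase fragility. *Promoting* vertices from $Y$ to $H$ leaves $F$ unchanged. *Dropping* a whole block $U$ from $Y$ is safe because no other vertex of $Y$ is adjacent to $U$, so each hub-free component of $F-U-S$ is also a component of $F-S$. The next lemma lets us delete part of a block.

**Lemma 4 (Safe pools with bounded overlap).** *Let $P_1,\dots,P_L$ be disjoint connected subsets of a block $U$. There are connected sets $Q_i$ with $P_i\subseteq Q_i\subseteq U$ such that every vertex lies in at most $2t$ of them and*

$$\operatorname{fr}(Y\setminus Q_i,H)\le\operatorname{fr}(Y,H)+L+t^3\qquad(1\le i\le L). \tag{3}$$

*Proof idea.* Deleting $P_i$ may leave many pieces behind one small cut. We move most of them into $Q_i$ and keep enough to reroute paths through the others. Pieces with many such companions cannot overlap for many different indices $i$. Appendix B gives the proof.

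**Lemma 5 (Large pools or a small separator).** *A connected graph with $m\ge24L$ vertices has either $L$ disjoint connected sets of size at least $m/(12L)$, or a set of fewer than $L$ vertices whose removal leaves components of size at most $m/2$.*

**Probing a block.** Fix $L=2tK+1$. To *probe* a block $U$, query it. If the answer is negative or $|U|=1$, then $U$ has become inactive and we drop it. Otherwise:

- If $|U|<24L$, promote all of $U$.
- If $|U|\ge24L$ and Lemma 5 gives a separator of $G[U]$, promote the separator.
- If it gives $L$ connected sets instead, enlarge them by Lemma 4. Query $Q_1,Q_2,\dots$ until one is negative, and remove that set from $Y$.

In the last case at most $2tK<L$ of the pools contain a target, so a negative answer occurs. Each pool has at least two vertices, so the earlier positive answers change nothing. We call a probe positive or negative according to its first answer.

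**Lemma 6 (Positive probes are cheap).** *Let $G$ be $t$-connected. Suppose the frame starts at $(V,\varnothing)$ and changes only through probes and dropped blocks. Then positive probes use $O(\log n)$ queries in total, and $|H|=O(\log n)$. At all times, for each set $S$ of fewer than $t$ hubs, only $O(\log n)$ blocks have all their adjacent hubs in $S$.*

## 5 Spending Hubs

An active hub together with any of its adjacent blocks is a connected pool. Our policies arrange that the adjacent blocks lose most of their total size when that hub is deleted by a negative answer.

**One target.** The policy keeps a counter $j$, initially $t$. For $m=|Y|$, define

$$\varphi_j(m)=((j+1)!\,m)^{1/(j+1)},\qquad d=\frac1{\varphi_j'(m)}=\frac{(j+1)m}{\varphi_j(m)}. \tag{4}$$

**Algorithm 1.** While $j\ge1$ and $Y\ne\varnothing$, recompute $m$ and $d$ and apply the first applicable rule.

1. If a block has at least $d$ vertices, probe it.
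2. If no hub is active, probe any block.
3. Let $h$ be the oldest active hub, with ties broken in a fixed order. If some block is not adjacent to $h$, query $h$ with all its adjacent blocks. Drop the adjacent blocks if the answer is negative, and the other blocks if it is positive.
4. Every block is now adjacent to $h$. Take a minimal union of blocks $W$ with $|W|\ge\min\{d,m\}$, and query $\{h\}\cup(Y\setminus W)$.
   - If the answer is positive, drop $W$.
   - If it is negative, set $Y=W$, decrease $j$ by one, and query one block $U\subseteq W$. Keep only $U$ if it is positive, and drop $U$ otherwise.

After the loop, query the vertices of $Y$ and the active hubs singly. Stop whenever the target is localized.

**Theorem 7 (Single-target guarantee).** *On every $t$-connected graph, Algorithm 1 uses at most $((t+1)!\,n)^{1/(t+1)}+O(\log^2n)$ queries.*

*Proof idea.* The potential $\varphi_j(|Y|)$ never increases and pays for all but $O(\log^2 n)$ queries. See Appendix C.

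**Several targets.** A positive answer no longer clears the complement of the pool. We therefore try a list of pools whose complements cover every $K$-set. Later complements must be smaller, because fewer queries remain when they are reached.

**Lemma 8 (Graded coverings).** *Fix integers $K,s\ge2$ and $\varepsilon>0$. There is $\gamma>0$ such that, for every sufficiently large integer $b$, there are $N=\Theta(b^{1/K})$ and sets $J_1,\dots,J_M\subseteq[N]$ with $M\le(1-\gamma)b$ such that every $K$-subset of $[N]$ lies in some $J_i$ and*

$$\left(\frac{|J_i|}{N}\right)^K\le(1+\varepsilon)\frac{s(b-i)^{s-1}}{b^s}\qquad(1\le i\le M). \tag{5}$$

Let $2\le K\le t$, fix $\varepsilon>0$, and let $n$ be large. Put $p=q/\log n$ if $K<t$, and $p=q$ if $K=t$. The policy keeps a budget $b$, initially $b_0=\lceil(1+\varepsilon)q\rceil$, and a counter $\ell$, initially zero.

Each vertex of $Y$ carries a *history* $\sigma$. This is a set of inactive hubs, initially empty and always constant on each block. The *capacity* of $\sigma$ is $w_\sigma=n\prod_{h\in\sigma}f_h$, where the factors $f_h$ are assigned below. Appendix D shows that at most $w_\sigma$ vertices ever carry $\sigma$.

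An *$N$-split at $h$* distributes the blocks adjacent to $h$ among $N$ groups. Each block in turn goes to a group holding the fewest vertices of that block's history. To *spare* $J\subseteq[N]$ is to query $h$ together with all groups outside $J$.

To *spend* an active hub $h$, run the following stages in order. Stop at the first negative answer, in which case that stage *succeeds*.

- **Stage $0$.** Query $h$ with all adjacent blocks.
- **Stage $k$, for $1\le k<K$.** Form an $N$-split with $N=\lceil p^{1/k}\rceil$, and spare each $k$-subset of $[N]$.
- **Stage $K$, run only if no target has been localized.** Apply Lemma 8 with $s=K+t-\ell$, accuracy $\varepsilon/2$ and the current $b$. Form an $N$-split and spare $J_1,J_2,\dots$ in order. Subtract from $b$ the number of queries made in this stage, and increase $\ell$ by one if it succeeds.

If sparing $J$ succeeds, set $f_h=|J|(1/N+1/p)$. If no stage succeeds, then $h$ is a target, so localize it and set $f_h=1$. This last case also applies if one of the pools is $\{h\}$ and is positive. Finally, drop the deleted blocks and add $h$ to the history of every surviving adjacent block. A block whose history now has $t$ hubs is dropped from $Y$ and *set aside*.

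**Algorithm 2.** While $Y\ne\varnothing$ or a hub is active, apply the first applicable rule.

1. If a block of history $\sigma$ has more than $w_\sigma/p$ vertices, probe it.
2. If a hub is active, spend it.
3. Probe any block.

If $\ell$ reaches $t$, leave the loop and query singly the vertices whose history consists of the $t$ hubs at which stage $K$ succeeded. If the loop ends with $\ell<t$, query the set-aside vertices singly, in increasing order of the capacity of their history. Stop whenever $K$ targets have been localized.

**Theorem 9 (Multi-target guarantee).** *On every $t$-connected graph, Algorithm 2 completes the search. It uses at most $(1+\varepsilon+o(1))q$ queries if $2\le K<t$, and $O(\sqrt n)$ queries if $2\le K=t$.*

*Proof idea.* Over $t$ successes of stage $K$, the factors in Eq. 5 telescope to the constant in Eq. 1. A hub that is a target gives no shrinkage. However, if $a$ hubs of a target's history are targets, its other hubs succeed by stage $K-a$, and their faster shrinkage makes up the loss. Appendix D gives the accounting.

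**Conclusion.** For $K\le t$, connectivity $t$ guarantees the same search exponent as $t$ disposable hubs, and for $K<t$ it guarantees the same constant. At $K=t+1$ the cost jumps from order $\sqrt n$ to $n$. Anonymous (2027) showed that an uninformative query can open up efficient search. The same state updates allow an informative query to close it off.

## AI Use Statement

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified, and no experiments were run.

## A Hub-Graph Proofs

*Proof of Proposition 2.* Fix a policy with worst-case cost $T$, and let $A$ consist of $K$ tails. Every query either contains a hub or is a single tail. Call a round *exceptional* if it is a negative query of the first kind or a positive query of the second kind. There are at most $t+K$ exceptional rounds.

Their positions determine the answers one at a time, because earlier answers determine the next query. They therefore determine $A$, which gives

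$$\binom{n-t}{K}\le\sum_{i=0}^{t+K}\binom Ti\le\binom{T+t+K}{t+K}\le\frac{(T+t+K)^{t+K}}{(t+K)!}.$$

The left side is $(1-O(1/n))n^K/K!$, so $T\ge q-O(1)$.

If $K>t$, let $A$ be the set of hubs. Since $|A|<K$, the search must reach $C=\varnothing$. Every non-singleton query contains a hub and is positive, so each query deletes at most one vertex. ∎

*Proof of Proposition 3.* For part 1, the graph remains connected while fewer than $K\le t$ targets have been removed. Query all of it. A negative answer certifies completion. Otherwise order the vertices so that every prefix is connected, bisect to find the first positive prefix, and localize its last vertex. At most $K$ such phases are needed.

For part 2, follow the branch on which all answers are negative, ignoring an initial query of $V$. Suppose a hub and $m\ge2$ tails are active. The active graph is then connected, and the target is uniform on these tails. We claim that there is a constant $\beta>0$ such that, if $m>1/\beta$, both policies choose a query whose positive probability lies in $[\beta,1-\beta]$.

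For information gain, a hub with $\lfloor m/2\rfloor$ tails shows that any $\beta\le1/3$ works. Exact-SL scores the batches of a one-vertex-increment chain by the binary entropy $h_2$ of their answer. It scores a singleton by $\lambda$ times its target probability. Lemma 2 of Anonymous (2027) states that, when such a chain is admissible and a target is known to be present, the selected score is at least a constant $c_{\alpha,\lambda}>0$. Choose $\beta\le1/3$ with $\lambda\beta\le c_{\alpha,\lambda}$ and $h_2(\beta)\le c_{\alpha,\lambda}$. Singletons score at most $\lambda/m<c_{\alpha,\lambda}$, so the claim follows.

The selected query contains more than one tail, and hence a hub. For large $n$, after at most $t$ negative answers no hub remains and $m\ge\beta^t(n-t)$. This branch has probability $m/(n-t)\ge\beta^t$. Only singletons remain admissible, so any continuation has expected cost at least $m/2$. The total expectation is at least $\beta^{2t}(n-t)/2$. ∎

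## B Safe Pools and Probes

*Proof of Lemma 4.* All adjacencies are taken in $F=G[Y\cup H]$.

**Redundancy.** Let $|S|<t$, and let $\mathcal D$ be a family of disjoint sets outside $S$. Call $D\in\mathcal D$ *redundant in $\mathcal D$* if, whenever $u,v\in S$ are both adjacent to $D$, at least $t$ other members of $\mathcal D$ are adjacent to both. We allow $u=v$.

There are at most $\binom t2$ such pairs. Each nonredundant member is adjacent to both vertices of a pair that is shared by at most $t$ members. Hence

$$\text{at most }t\tbinom t2\text{ members of }\mathcal D\text{ are nonredundant}. \tag{6}$$

**Pockets.** Choose a *root* in each $P_i$. For $S\subseteq V(F)\setminus P_i$ with $|S|<t$, an *$(i,S)$-pocket* is a component of $F-P_i-S$ that is adjacent to $P_i$ and contains no hub and no root. Every pocket lies in $U$, since it is a connected subset of $Y$ adjacent to $P_i$.

Call an $(i,S)$-pocket redundant if it is redundant in the family of all $(i,S)$-pockets. Let $R_i$ be the union of $P_i$ and the redundant $(i,S)$-pockets over all $S$.

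**Every vertex lies in at most $2t$ sets $R_i$.** Let $i\ne l$, let $D$ be a redundant $(i,S)$-pocket, and let $D'$ be an $(l,S')$-pocket. We show that

$$S\cap P_l=\varnothing\ \text{ and }\ S'\cap P_i=\varnothing\quad\Longrightarrow\quad D\cap D'=\varnothing. \tag{7}$$

Under these hypotheses, $P_l$ lies in one component of $F-P_i-S$, and that component contains a root. So $D$ neither meets nor is adjacent to $P_l$. Symmetrically, $D'$ neither meets nor is adjacent to $P_i$.

Suppose $D'$ meets $D$. It is not contained in $D$, because it is adjacent to $P_l$. As $D'$ is connected and avoids $P_i$, it contains a vertex $u\in S$ adjacent to $D$. By redundancy, $t$ other $(i,S)$-pockets are adjacent to $u$, and one of them, say $D''$, avoids $S'$. Like $D$, it avoids $P_l$. Since $D''$ is connected and adjacent to $u\in D'$, it lies in $D'$. But $D''$ is adjacent to $P_i$, a contradiction. This proves Eq. 7.

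Now suppose a vertex lies in a redundant $(i,S_i)$-pocket for every $i\in I$. By Eq. 7, for each pair $i\neq l$ in $I$, either $S_i$ meets $P_l$ or $S_l$ meets $P_i$. Each $S_i$ meets at most $t-1$ of the disjoint sets $P_l$. Thus $\binom{|I|}2\le(t-1)|I|$, so $|I|\le2t-1$. The vertex also lies in at most one $P_i$, which proves the claim.

**Choosing $Q_i$.** Fix $i$. Call a connected set $Q$ with $P_i\subseteq Q\subseteq R_i$ *faithful* if the following holds for every $S\subseteq V(F)\setminus Q$ with $|S|<t$: any two vertices of $F-Q-S$ that are joined by a path in $F-P_i-S$ are joined by a path in $F-Q-S$.

The set $P_i$ is faithful. Let $Q=Q_i$ be a maximal faithful set. Since $Q_i\subseteq R_i$, only Eq. 3 remains to be proved.

Fix $S\subseteq V(F)\setminus Q$ with $|S|<t$. By faithfulness, each component $X$ of $F-Q-S$ equals $D\setminus Q$ for a component $D$ of $F-P_i-S$, and distinct $X$ give distinct $D$. If $X$ is hub-free, so is $D$, because $Q\subseteq Y$. Among the hub-free components $X$:

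- At most $\operatorname{fr}(Y,H)$ have $D$ nonadjacent to $P_i$, since such a $D$ is a component of $F-S$.
- At most $L$ have a root in $D$.
- At most $t\binom t2$ have $D$ equal to a nonredundant $(i,S)$-pocket.

Let $\mathcal X$ be the family of all other hub-free components. Each lies in a redundant $(i,S)$-pocket. We show that no member of $\mathcal X$ is redundant in $\mathcal X$. Eq. 6 then gives Eq. 3, because $2t\binom t2\le t^3$.

Suppose $X=D\setminus Q$ is redundant in $\mathcal X$. The set $Q\cup X$ lies in $R_i$. It is connected, because it is the union of the intersecting connected sets $Q$ and $P_i\cup D$.

Take $S'$ outside $Q\cup X$ with $|S'|<t$, and two vertices outside $Q\cup X\cup S'$ that are joined in $F-P_i-S'$. They are joined by a path in $F-Q-S'$. Each maximal segment of this path inside $X$ is entered from some $u\in S$ and left through some $v\in S$. At least $t$ other members of $\mathcal X$ are adjacent to both $u$ and $v$, and one of them avoids $S'$. Reroute the segment through that member. Doing this for every segment gives a walk in $F-(Q\cup X)-S'$. So $Q\cup X$ is faithful, which contradicts maximality. ∎

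*Proof of Lemma 5.* Put $z=m/(12L)\ge2$, and suppose there are no $L$ disjoint connected sets of size at least $z$. Take a depth-first search tree, and let $Z$ consist of the vertices whose subtrees have at least $z$ vertices.

The set $Z$ is a rooted subtree. It has fewer than $L$ leaves, since their subtrees are disjoint, so it can be partitioned into fewer than $L$ paths. Every edge joins an ancestor to a descendant. Hence the components outside $Z$, which we call *twigs*, are subtrees with fewer than $z$ vertices.

Repeat the following step while possible. Choose an unmarked $v\in Z$ whose adjacent unused twigs have total size at least $z$. Mark $v$, and declare used a subfamily of these twigs with total size in $[z,2z)$. The steps produce disjoint connected sets of size at least $z$. So fewer than $L$ vertices are marked, and the used twigs have total size below $2Lz$.

Assign each unused twig that has an unmarked neighbor to one such neighbor. Give $v\in Z$ weight one plus the total size of its assigned twigs. This weight is below $1+z\le2z$.

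Cut each path greedily into segments of weight in $[z,3z)$ and a remainder of weight below $z$. The segments with their assigned twigs are disjoint connected sets, so there are fewer than $L$ segments. The total weight is therefore below $3Lz+Lz$.

Thus all but fewer than $6Lz=m/2$ vertices lie in twigs whose neighbors are all marked. After the marked vertices are removed, each of these twigs is a component of size below $z$. Every other component has fewer than $m/2$ vertices. ∎

*Proof of Lemma 6.* Charge each positive probe to a target in the probed block. After the probe, that target has left $Y$ or its block has at most $1-1/(12L)$ times its former size. Blocks never grow, so there are $O(\log n)$ positive probes.

Each uses at most $L+1$ queries, creates fewer than $24L$ hubs, and raises fragility by at most $L+t^3$. Nothing else raises fragility, so it stays $O(\log n)$. A block whose adjacent hubs all lie in $S$ is a hub-free component of $F-S$, which gives the last assertion. ∎

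## C Single-Target Analysis

*Proof of Theorem 7.* Active blocks are dropped only when they lie outside a positive pool. The target, if there is one, therefore remains in $Y$ or among the active hubs until it is localized. If there is none, all answers are negative and the policy deletes every vertex. So the policy is correct, and Lemma 6 applies to it.

**Queries paid for by the potential.** Let $\Phi=\varphi_j(|Y|)$. Shrinking $Y$ does not increase $\Phi$. After the negative branch of rule 4, $Y$ is either $U$ or $W\setminus U$. The first has size below $d$ because rule 1 did not apply, and the second by the minimality of $W$. By Eq. 4,

$$\varphi_{j-1}(d)^j=j!\,d=\frac{(j+1)!\,m}{\varphi_j(m)}=\varphi_j(m)^j.$$

So this branch does not increase $\Phi$ either.

A negative probe in rule 1 removes at least $d$ vertices from $Y$. So does a positive first query in rule 4, unless that query is $\{h\}$ and ends the search. By concavity, each such query lowers $\Phi$ by at least $d\,\varphi_j'(m)=1$.

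When the loop ends, $j=0$ or $Y=\varnothing$. In both cases $\Phi=|Y|$, which pays for the final singletons in $Y$. All these queries together number at most $\varphi_t(n)$.

**Other queries.** Positive probes and the final hub singletons cost $O(\log n)$ by Lemma 6. The negative branches of rule 4 cost at most $2t$.

A negative answer in rule 3 deletes a hub. After a positive one, rule 3 cannot apply again until a positive probe occurs or $h$ is deleted. So rule 3 costs $O(\log n)$.

A hub deleted by rule 3 has no surviving adjacent block. When rule 2 applies, all hubs adjacent to blocks are therefore among the $t-j<t$ hubs deleted by rule 4. By Lemma 6 there are then only $O(\log n)$ blocks. Hence rule 2 makes $O(\log n)$ negative probes before the next positive probe or the end of the loop, and $O(\log^2n)$ in total. ∎

## D Graded Coverings and Multi-Target Analysis

We use Rödl's theorem (1985): for fixed $k>K\ge2$ and $N\to\infty$, there is a family of $(1+o(1))\binom NK/\binom kK$ subsets of $[N]$, each of size $k$, such that every $K$-subset lies in a member of the family.

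*Proof of Lemma 8.* The function $g(x)=s(1-x)^{s-1}$ is decreasing on $[0,1]$ and has integral one. Choose an integer $R$ and $\eta>0$ such that

$$\frac{1+\varepsilon/2}{R}\sum_{u=1}^{R-1}g(u/R)\ge(1+\eta)^3.$$

For each *grade* $u\in\{1,\dots,R-1\}$, put $k_u=K+\lceil\Lambda((1+\varepsilon/2)g(u/R))^{1/K}\rceil$. For a sufficiently large constant $\Lambda$,

$$\binom{k_u}K\ge\frac{(1+\varepsilon/2)\Lambda^Kg(u/R)}{K!},\qquad k_u^K<(1+\varepsilon)\Lambda^Kg(u/R). \tag{8}$$

By Rödl's theorem, there is a constant $D$ such that, for each $u$, the $K$-subsets of a $D$-set can be covered by $c_u\le(1+\eta)\binom DK/\binom{k_u}K$ sets of size $k_u$.

Put $N=\lfloor\Lambda b^{1/K}\rfloor$. For large $b$, a second application covers the $K$-subsets of $[N]$ by at most

$$(1+\eta)\frac{\binom NK}{\binom DK}\le(1+\eta)\frac{b\Lambda^K}{K!\binom DK}$$

sets of size $D$. Assign these sets to grades, giving grade $u$ at most $\lfloor b/(Rc_u)\rfloor$ of them. There is room for all of them when $b$ is large, since

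$$\sum_u\left\lfloor\frac b{Rc_u}\right\rfloor\ge\frac{b}{(1+\eta)R\binom DK}\sum_u\binom{k_u}K-R\ge(1+\eta)^2\frac{b\Lambda^K}{K!\binom DK}-R.$$

Replace each $D$-set of grade $u$ by its covering with $k_u$-sets, and list the resulting sets by increasing grade. They cover every $K$-subset of $[N]$. Each grade contributes at most $b/R$ sets, so we may take $\gamma=1/R$.

A set $J_i$ of grade $u$ has $i\le ub/R$. For large $b$, the strict inequality in Eq. 8 gives

$$(|J_i|/N)^K\le(1+\varepsilon)g(u/R)/b\le(1+\varepsilon)g(i/b)/b,$$

which is Eq. 5. ∎

*Proof of Theorem 9.* The frame changes only through probes and dropped blocks, so Lemma 6 applies.

**Step 1: outcomes of spending.** Suppose $h$ is not a target and at most $k$ of its adjacent blocks contain targets. Those blocks occupy at most $k$ groups of any split, so stage $k$ succeeds if it is run. We may take $k=K$ in general, and $k=K-1$ once a target has been localized. This has two consequences.

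- If no stage succeeds, then $h$ is a target, as the policy assumes.
- If stage $K$ succeeds, then there are exactly $K$ targets, all in blocks adjacent to $h$. Each of them receives $h$ in its history.

A failure of stage $K$ leads to a localization, after which that stage is never run again. There are at most $t$ successes, and each leaves a constant fraction of $b$. Hence $b=\Theta(q)$ whenever stage $K$ begins, so Lemma 8 applies. All queries of stage $K$ together number at most $b_0$.

If $h$ succeeds at stage $k$ with $1\le k<K$, then

$$f_h\le2Kp^{-1/k}. \tag{9}$$

In stage $K$ we have $N=O(q^{1/K})=o(p)$, and $f_h=(|J|/N)(1+N/p)$. So a success that changes the budget from $b$ to $b'$ gives, for large $n$,

$$f_h^K\le(1+\varepsilon)\frac{s\,(b')^{s-1}}{b^s},\qquad\text{and in particular}\quad f_h=O(q^{-1/K}). \tag{10}$$

**Step 2: histories.** Every inactive hub adjacent to a block belongs to that block's history. Indeed, when the hub was spent, it was adjacent to the earlier block that contained the present one.

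At most $w_\sigma$ vertices ever carry the history $\sigma$. This is clear for $\sigma=\varnothing$. Otherwise they all receive $\sigma$ when its last hub $h$ is spent. Let $\sigma'=\sigma\setminus\{h\}$. By induction, at most $w_{\sigma'}$ vertices carry $\sigma'$, which settles the case where $h$ is a target.

If $h$ is not a target, note that rule 1 did not apply, so each block of history $\sigma'$ has at most $w_{\sigma'}/p$ vertices. The greedy split thus puts at most $w_{\sigma'}(1/N+1/p)$ such vertices in each group. Only the spared groups survive, so at most $f_hw_{\sigma'}=w_\sigma$ of these vertices remain.

Call a spend *nontrivial* if its stage $0$ is positive. Such a spend localizes its hub or enlarges the history of a target. Histories have at most $t$ hubs, so there are at most $K(t+1)$ nontrivial spends. Only their hubs enter histories. Hence at most $2^{K(t+1)}=O(1)$ histories occur.

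**Step 3: the loop costs $O(p+\log^2n)$ outside stage $K$.**

- Positive probes and all queries of stage $0$ cost $O(\log n)$ by Lemma 6.
- Stages $1,\dots,K-1$ occur only in nontrivial spends. Each makes at most $\lceil p^{1/k}\rceil^k\le2^Kp$ queries.
- A negative probe in rule 1 deletes more than $w_\sigma/p$ vertices of history $\sigma$. There are fewer than $p$ of these per history.
- When rule 3 applies, the hubs adjacent to any block lie in its history, which has fewer than $t$ elements. Lemma 6 then bounds the number of blocks by $O(\log n)$. As in Appendix C, this rule makes $O(\log^2n)$ negative probes.

**Step 4: the ending with $\ell=t$.** Let $\sigma$ be the set of the $t$ hubs at which stage $K$ succeeded, and let $b_1,\dots,b_t$ be the budgets after these successes. By Step 1, all $K$ targets have history $\sigma$, so the final singletons complete the search.

Multiplying Eq. 10 over $s=K+t,\dots,K+1$ gives

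$$w_\sigma^K\le n^K(1+\varepsilon)^t\,\frac{(K+t)!}{K!}\,\frac{b_t^K}{b_0^{K+t}}=(1+\varepsilon)^t\left(\frac q{b_0}\right)^{K+t}b_t^K\le b_t^K.$$

Stage $K$ used $b_0-b_t$ queries, and the final singletons use at most $w_\sigma\le b_t$. Together they cost at most $b_0$.

**Step 5: the ending with $\ell<t$.** Every active vertex has now been set aside, so the final scan completes the search. Call the history of a set-aside vertex $v$ *relevant* if $|A\cup\{v\}|\le K$.

If $|A|<K$, every set-aside history is relevant. If $|A|=K$, the scan stops at the last target, whose history is relevant. Because of the scan order and Step 2, its cost is therefore at most a constant times the largest relevant capacity.

Fix such a vertex $v$ with history $\sigma$, and put $a=|A\cap\sigma|$. Since $v\notin\sigma$, we have $a\le K-1$.

Each $h'\in\sigma$ was adjacent to the block of $v$ when it was spent, and blocks only shrink. So *until $h'$ was promoted, it lay in the same block as $v$*. Consider the moment when any $h\in\sigma$ is spent. Each target in $\sigma$ is then either a hub or in the block of $v$. Thus every block that contains a target meets $(A\cup\{v\})\setminus\sigma$, a set of size at most $K-a$.

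By Step 1, each of the $t-a$ non-target hubs of $\sigma$ succeeded by stage $K-a$. None succeeded at stage $0$, because $v$ survived. We now use $n=\Theta(q^{1+t/K})$.

If $a\ge1$, Eq. 9 gives

$$w_\sigma=O\!\left(n\,p^{-(t-a)/(K-a)}\right).$$

For $K<t$ we have $(t-a)/(K-a)>t/K$, so this is $o(q)$. For $K=t$ it is $O(n/q)=O(q)$.

If $a=0$, some hub of $\sigma$ succeeded before stage $K$, because $\ell<t$. Since $p^{-1/(K-1)}=o(q^{-1/K})$, Eqs. 9 and 10 give

$$w_\sigma=O\!\left(n\,q^{-(t-1)/K}p^{-1/(K-1)}\right)=o(q).$$

**Total.** For $K<t$, either ending costs at most $b_0+O(p+\log^2n)+o(q)=(1+\varepsilon+o(1))q$. For $K=t$, either ending costs $O(q)=O(\sqrt n)$. ∎

Since $\varepsilon>0$ is arbitrary and all estimates are uniform in $G$, this also completes the proof of Theorem 1.

## E Scope and Extensions

**Inferred non-targets.** In our model a vertex is deleted only by a negative query containing it or by its own localization. The controllers of Anonymous (2027) also apply a logical closure, which for $K=1$ deletes everything outside a positive pool. Our policies do not apply it, and on graphs it can be costly.

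Suppose the closure is mandatory and a policy for $\Gamma_{t,n}$ has worst-case cost $T$. The active sets at any one depth of its decision tree are disjoint, so at most $tT$ internal nodes have an active hub. The run for each tail passes through a child of such a node that is terminal or has no active hub. There are at most $2tT$ such children, and each serves at most $T$ tails. Hence $T\ge\sqrt{(n-t)/(2t)}$, which is polynomially worse than Theorem 7 for every $t\ge2$.

**What remains open.** We do not determine the leading constant when $K=t\ge2$. The parameters $t$ and $K$ are fixed, feedback is noiseless, and we count queries rather than computation. Theorem 1 concerns the worst $t$-connected graph, and it does not characterize $T_K(G)$ for an individual graph.
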